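\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.54cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}

\title{A Short Proof of the Sample Complexity Bound for\\
Markov Recombining Scenario Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Markov Recombining Scenario Tree (MRST) method of Park and Hanasusanto
approximates a $T$-stage stochastic program from two trajectories of an unknown
Markov process in $\RR^p$. Their main theorem says that
$\Ot(T^{p+3}\epsilon^{-p-2})$ observations suffice for an $\epsilon$-optimal
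first-stage decision. We give a short proof with explicit constants. It consists of
one exponential moment estimate, a union bound, and a backward induction. It needs
no second-moment assumptions and also works with a single trajectory. If the diameter
and Lipschitz bounds hold over all reachable decisions, it gives the better rate
$\Ot(T^{p+2}\epsilon^{-p-2})$. We state explicitly two regularity conditions on which
the original analysis relies, and show that neither can be dropped.
\end{abstract}

\section{Introduction}
The subject of this paper is the multistage stochastic programming (MSP) problem
\begin{equation}\label{eq:msp}
\min_{x_1\in\X_1(x_0,\xi_1)}c(x_1),
\end{equation}
with $T\ge2$ stages and objective
\[
c(x_1)=c_1(x_1,\xi_1)+\EE\Big[\min_{x_2\in\X_2(x_1,\xi_2)}c_2(x_2,\xi_2)+\cdots+
\EE\Big[\min_{x_T\in\X_T(x_{T-1},\xi_T)}c_T(x_T,\xi_T)\,\Big|\,\xi_{T-1}\Big]
\cdots\Big|\,\xi_1\Big].
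\]
The decisions $x_t$ lie in $\RR^{d_t}$, the data $\xi_t$ form a time-homogeneous Markov
process on $\Xi\subset\RR^p$, and $x_0$ and $\xi_1\in\Xi$ are given.

Sample average approximation solves \eqref{eq:msp} on a tree obtained by conditional
sampling. This requires the transition law, and the known guarantees call for trees of
size exponential in $T$ (Shapiro and Nemirovski~\cite{SN}, Shapiro~\cite{S}).
Park and Hanasusanto~\cite{PH} instead take the nodes from two observed trajectories
and connect them by kernel weights. For this MRST method they state a sample complexity
of $\Ot(T^{p+3}\epsilon^{-p-2})$ \cite[Theorem~1]{PH}.

Theirs is the only proof we know of. It estimates conditional variances, treats empty
kernel windows separately, applies Bernstein's inequality given the design points,
integrates over the number of visits to a window, and propagates the resulting
expression through the stages. Dependence causes difficulty at two points. First,
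conditioning on the design points also fixes every response except the last, because
each response is the next design point. Second, a bound proved for a fixed state and
decision is applied to states and decisions that depend on the sample.

This paper makes three contributions.
\begin{enumerate}
\item We replace the analysis of the kernel estimator by one elementary estimate
(Lemma~\ref{lem:one}). It controls the numerator, the denominator, and the event of an
empty window together.
\item The estimate tolerates a few arbitrary transitions, so it extends to
sample-dependent states and decisions (Proposition~\ref{prop:many}). A backward
induction then proves the theorem of \cite{PH}, without using any result of that paper.
\item The same proof shows that one trajectory is enough, and it saves a factor of $T$
when the regularity assumptions hold globally.
\end{enumerate}
The sources of the techniques are given in Remark~\ref{rem:credit}.

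\paragraph{Notation}
We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $|\Xi|$ for
Lebesgue measure. The transition density is $f$, and
$\EE_z[g]=\int_\Xi g(v)f(v|z)\,\mathrm dv$. An $\eta$-net of a set is a subset that
has a point within distance $\eta$ of each point of the set. The symbol $\Ot$ hides
logarithmic factors and the constants in the assumptions.

\section{Problem Statement}
The dynamic programming equations of \eqref{eq:msp} are $V_T=0$ and
\begin{equation}\label{eq:dp}
Q_t(x,\xi)=\min_{y\in\X_t(x,\xi)}\{c_t(y,\xi)+V_t(y,\xi)\},\qquad
V_t(y,\xi)=\EE_\xi[Q_{t+1}(y,\cdot)]\quad(t<T).
\end{equation}
Thus $c=c_1(\cdot,\xi_1)+V_1(\cdot,\xi_1)$. We follow the usual conventions: the
$\X_t$ are closed-valued measurable multifunctions, the value functions are Borel, and
the minima exist.

\subsection{Markov Recombining Scenario Tree Method}
A trajectory $\gamma_1,\dots,\gamma_{N+1}$ and a kernel $\K_h\ge0$ with bandwidth $h$
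define the estimator
\begin{equation}\label{eq:nw}
\widehat\EE_z[g]=\frac{\sum_{i\in[N]}\K_h(z-\gamma_i)\,g(\gamma_{i+1})}
{\sum_{i\in[N]}\K_h(z-\gamma_i)},\qquad\text{with }0/0=0.
\end{equation}
MRST uses two independent trajectories $\gamma^{(a)}$ and $\gamma^{(b)}$ of the process.
We allow arbitrary initial distributions. The node set of the first stage is
$S_1=\{\xi_1\}$. At stage $t<T$, the estimator \eqref{eq:nw} is formed from
$\gamma^{(a)}$ if $t$ is odd and from $\gamma^{(b)}$ if $t$ is even. We denote it by
$\widehat\EE^{\,t}$. The points $\gamma_2,\dots,\gamma_{N+1}$ of the same trajectory
form the node set $S_{t+1}$. The approximate equations are $\widehat V_T=0$ and
\begin{equation}\label{eq:mrst}
\widehat Q_t(x,\xi)=\min_{y\in\X_t(x,\xi)}\{c_t(y,\xi)+\widehat V_t(y,\xi)\},\qquad
\widehat V_t(y,\xi)=\widehat\EE^{\,t}_\xi[\widehat Q_{t+1}(y,\cdot)]\quad(t<T).
\end{equation}
The MRST problem is to minimize $\widehat c=c_1(\cdot,\xi_1)+\widehat V_1(\cdot,\xi_1)$
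over $\X_1(x_0,\xi_1)$.

\section{Sample Complexity Analysis}
The only \emph{region} of stage $1$ is $\X_1(x_0,\xi_1)$. Let $\R_t$ be the union of the
regions of stage $t$. The regions of stage $t+1$ are the sets $\X_{t+1}(x,\xi)$ with
$x\in\R_t$ and $\xi\in\Xi$. Put $d=\max_td_t$. We assume the following for all $t<T$,
with constants $D,L,M\ge1$ and $\underline f,\overline k,\kappa>0$.
\begin{enumerate}[label=(\textbf{A\arabic*})]
\item\label{A1} Every region is non-empty and has diameter at most $D$.
\item\label{A2} For each $\xi\in\Xi$, the function $Q_{t+1}(\cdot,\xi)$ maps $\R_t$ into
$[0,1]$ and is $L$-Lipschitz on each region of stage $t$.
\item\label{A3} The set $\Xi$ is bounded and Borel, and $f\ge\underline f$ on
$\Xi\times\Xi$.
\item\label{A4} For each $y\in\R_t$, the function $V_t(y,\cdot)$ is $M$-Lipschitz on
$\Xi$.
\item\label{A5} At the bandwidth in use, $\K_h\le\overline k$, $\K_h(\theta)=0$ for
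$\|\theta\|>h$, and
\[
\int_\Xi\K_h(z-u)\,\mathrm du\ge\kappa\overline kh^p\qquad\text{for all }z\in\Xi.
\]
\item\label{A6} At least one of the following holds.
\begin{itemize}
\item[(L)] Almost surely, $\widehat V_t(\cdot,\xi)$ is $L$-Lipschitz on each region
$\X_t(x,\xi)$, for all $t<T$.
\item[(G)] The diameter bound in \ref{A1} and the Lipschitz bound in \ref{A2} hold on
the whole of $\R_t$, for all $t<T$.
\end{itemize}
\end{enumerate}

Assumptions \ref{A1}--\ref{A4} are those of \cite{PH}, less the square-integrability of
$f$ and the Lipschitz condition on second moments. The integral bound in \ref{A5} and
condition \ref{A6} are absent from the list in \cite{PH}, but the analysis there uses
both.

For \ref{A5}, Proposition~1 of \cite{PH} takes every window to have the volume $C_ph^p$
of a full ball, and the later bounds divide by a lower bound $\underline k$ for the
kernel on the window. This is the special case $\kappa=C_p\underline k/\overline k$.
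Some such condition is needed: if $\xi_1$ is an isolated point of $\Xi$, no transition
lands near it. Our version allows for boundaries. If $\Xi$ is convex with diameter at
most $\Delta$, and $h\le2\Delta$, then the set $z+\frac h{2\Delta}(\Xi-z)$ lies in $\Xi$
and within $h/2$ of $z$. So the uniform and Epanechnikov kernels satisfy \ref{A5} with
$\overline k=\K_h(0)$ and $\kappa=\frac34|\Xi|(2\Delta)^{-p}$.

The alternatives in \ref{A6} cover both ways of reading \cite{PH}. If its diameter and
Lipschitz assumptions refer to all reachable decisions, then (G) holds. If they refer
to one region at a time, its analysis relies on (L), which is asserted without proof in
the last inequality of \cite[Lemma~1]{PH}. Section~\ref{sec:example} shows that (L) does
not follow from the other assumptions and that the theorem is false without \ref{A6}.

We use two standard facts, only for measurability.
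\begin{enumerate}[label=(\textbf{F\arabic*})]
\item\label{F1} For every probability kernel $P$ on $\Xi$, there is a Borel map
$\phi:\Xi\times[0,1]\to\Xi$ such that $\phi(u,\zeta)$ has law $P(u,\cdot)$ when $\zeta$
is uniform on $[0,1]$ (Kallenberg~\cite[Lemma~2.22]{K}).
\item\label{F2} A closed-valued measurable multifunction into $\RR^d$ has, on its
domain, a sequence of measurable selections whose values are dense in each of its values
(Rockafellar and Wets~\cite[Theorem~14.5]{RW}).
\end{enumerate}

We state the main result first. Throughout, $\rho=\underline f\,|\Xi|\in(0,1]$ and
$q=\kappa\underline fh^p$.

\begin{theorem}[Sample Complexity of MRST]\label{thm:main}
Assume \ref{A1}--\ref{A6}. Let $\epsilon,\delta\in(0,1]$, $h=\epsilon/(10MT)$, and
$n=\lceil(1+20TLD/\epsilon)^d\rceil$. Put $J=(Nn)^T$ under \textup{(L)} and $J=TNn$
under \textup{(G)}. If
\begin{equation}\label{eq:N}
N\ge\frac{8M^p}{\kappa\underline f}\Big(\frac{10T}{\epsilon}\Big)^{p+2}
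\Big(\log J+\frac2\rho\log\frac{12N}\delta\Big),
\end{equation}
then, with probability at least $1-\delta$, all optimal solutions $\widehat x_1$ of the
MRST problem and $x_1^\star$ of \eqref{eq:msp} satisfy
\[
0\le c(\widehat x_1)-c(x_1^\star)\le\epsilon.
\]
In particular, the sample complexity is $\Ot(T^{p+3}\epsilon^{-p-2})$, and under
\textup{(G)} it is $\Ot(T^{p+2}\epsilon^{-p-2})$.
\end{theorem}

The inequality printed in \cite[Theorem~1]{PH} is
$c(x_1^\star)\le c(\widehat x_1)+\epsilon$, which holds by optimality. We prove the
intended two-sided statement; compare \cite[Corollary~2]{PH}.

Fix $\tau\in(0,1/3]$. A \emph{test} is a pair $(z,g)$, where $z\in\Xi$ and
$g:\Xi\to[0,1]$ is a Borel function such that $u\mapsto\EE_u[g]$ is $M$-Lipschitz. A
sequence $\gamma_1,\dots,\gamma_{N+1}$ \emph{passes} the test if
\[
\big|\widehat\EE_z[g]-\EE_z[g]\big|\le Mh+2\tau.
\]
We treat one fixed test, then a finite family of sample-dependent tests, and finally
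show that passing a suitable family makes MRST accurate.

The idea of the first step is to subtract from each error term a small multiple of the
kernel weights at \emph{both} ends of the transition. The weight at the start absorbs
the variance. The weight at the end gives a negative drift wherever the chain is, so
there is no need to count visits to the window.

\begin{lemma}\label{lem:one}
Let $\gamma_1,\dots,\gamma_{N+1}$ be random points of $\Xi$. Suppose that, for all
$i\in[N]$ outside a fixed set of at most $m$ exceptional indices, the law of
$\gamma_{i+1}$ given $\gamma_1,\dots,\gamma_i$ has density $f(\cdot|\gamma_i)$. Then the
sequence fails a fixed test $(z,g)$ with probability at most
$3\exp(m\tau-Nq\tau^2/8)$.
\end{lemma}

\begin{proof}
Let $w(u)=\K_h(z-u)/\overline k\in[0,1]$. By \ref{A3} and \ref{A5},
$q\le\EE_u[w]\le1$ for all $u\in\Xi$. Write $w_i=w(\gamma_i)$, fix a sign $\sigma=\pm1$,
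and set
\[
Y_i=\sigma w_i\big(g(\gamma_{i+1})-\EE_{\gamma_i}[g]\big)-\tau(w_i+w_{i+1}).
\]
Then $Y_i\le1$, and $Y_i^2\le(\frac43w_i+\frac13w_{i+1})^2\le2(w_i+w_{i+1})$ by the
Cauchy--Schwarz inequality. Since $e^y\le1+y+y^2$ for $y\le1$, each non-exceptional
index satisfies
\[
\EE\big[e^{\tau Y_i/4}\,\big|\,\gamma_1,\dots,\gamma_i\big]
\le1-\Big(\frac{\tau^2}4-\frac{\tau^2}8\Big)\big(w_i+\EE_{\gamma_i}[w]\big)
\le e^{-q\tau^2/8}.
\]
At an exceptional index, $e^{\tau Y_i/4}\le e^{\tau/4}\le e^{\tau-q\tau^2/8}$. The tower
rule gives $\EE\exp(\frac\tau4\sum_iY_i)\le\exp(m\tau-Nq\tau^2/8)$. By Markov's
inequality and $2e^{\tau^2/4}\le3$, outside an event of the stated probability we have
$\sum_iY_i<-\tau$ for both signs. Then
\[
\Big|\sum_{i\in[N]}w_i\big(g(\gamma_{i+1})-\EE_{\gamma_i}[g]\big)\Big|
<\tau\sum_{i\in[N]}(w_i+w_{i+1})-\tau\le2\tau\sum_{i\in[N]}w_i.
\]
The strict inequality forces $\sum_{i\in[N]}w_i>0$. Divide by this sum, and note that
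$|\EE_{\gamma_i}[g]-\EE_z[g]|\le Mh$ whenever $w_i>0$.
\end{proof}

The exceptional indices let the test depend on part of the sample.

\begin{proposition}\label{prop:many}
Consider $J$ tests, each of which is a Borel function of at most $1/\tau$ observations
at prescribed positions in $\gamma^{(a)}$ and $\gamma^{(b)}$. If $\delta\in(0,1]$ and
\begin{equation}\label{eq:cond}
\frac{Nq\tau^2}8\ge\log J+\frac2\rho\log\frac{12N}\delta,
\end{equation}
then, with probability at least $1-\delta$, both trajectories pass all $J$ tests.
\end{proposition}

\begin{proof}
Condition on the initial states. By \ref{A3}, the transition kernel is a mixture of the
uniform law on $\Xi$, with weight $\rho$, and another kernel. Applying \ref{F1} to each
part, we can generate each trajectory as $\gamma_{i+1}=\phi(\gamma_i,\zeta_i)$, where
the innovations $\zeta_i$ are independent and uniform on $[0,1]$, and $\phi(u,\zeta)$
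does not depend on $u$ when $\zeta\le\rho$.

Let $\ell=\lceil\rho^{-1}\log(4N/\delta)\rceil$. Define $\overline\gamma_{i+1}$ by the
same recursion from $\gamma_1$, but using only the last $\min\{i,\ell\}$ of the
innovations $\zeta_1,\dots,\zeta_i$. Then $\overline\gamma_{i+1}=\gamma_{i+1}$ unless
$i>\ell$ and these $\ell$ innovations all exceed $\rho$. So, outside an event of
probability at most $2Ne^{-\rho\ell}\le\delta/2$, no test changes if we compute it from
the $\overline\gamma_i$ instead of the $\gamma_i$.

A test computed in this way depends on at most $\ell/\tau$ innovations at prescribed
positions. Condition on them. The test is now fixed, and the other innovations are still
independent and uniform. Hence Lemma~\ref{lem:one} applies to each of the original
trajectories with $m=\ell/\tau$. A union bound shows that the total failure probability
is at most
\[
\delta/2+6J\exp(\ell-Nq\tau^2/8).
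\]
This is at most $\delta$ by \eqref{eq:cond}, because $\ell$ and $\log(12/\delta)$ are
both at most $\rho^{-1}\log(12N/\delta)$.
\end{proof}

It remains to choose the tests.

\begin{theorem}[Generalization Bound]\label{thm:gen}
Assume \ref{A1}--\ref{A6}. Let $h,\eta>0$, $0<\tau\le1/(T+1)$, and
$n=\lceil(1+2D/\eta)^d\rceil$. Suppose that \eqref{eq:cond} holds with $J=(Nn)^T$ under
\textup{(L)}, or with $J=TNn$ under \textup{(G)}. Then, with probability at least
$1-\delta$,
\[
\sup_{x\in\X_1(x_0,\xi_1)}|\widehat c(x)-c(x)|\le T(Mh+2\tau+2L\eta).
\]
\end{theorem}

\begin{proof}
Let $e_t=|\widehat V_t-V_t|$ be the total error, and let
$r_t(y,\xi)=|\widehat\EE^{\,t}_\xi[Q_{t+1}(y,\cdot)]-V_t(y,\xi)|$ be the one-step error.
The weights in \eqref{eq:nw} are non-negative with sum at most $1$, and the minima of two
functions differ by at most their uniform distance. So \eqref{eq:dp} and
\eqref{eq:mrst} give, for $t<T$,
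\begin{equation}\label{eq:rec}
e_t(y,\xi)\le r_t(y,\xi)+\max_{\xi'\in S_{t+1}}\ \sup_{y'\in\X_{t+1}(y,\xi')}
e_{t+1}(y',\xi').
\end{equation}
For $y\in\R_t$ and $\xi\in\Xi$, the pair $(\xi,Q_{t+1}(y,\cdot))$ is a test, by \ref{A2}
and \ref{A4}. If both trajectories pass it, then $r_t(y,\xi)\le Mh+2\tau$.

By comparing volumes, a set of diameter at most $D$ in $\RR^d$ contains at most $n$
points at mutual distances greater than $\eta$. It therefore has an $\eta$-net of $n$
points, with repetitions allowed. Each region $\X_t(x,\xi)$ has such a net
$\X_t^\eta(x,\xi)$ whose points are Borel in $(x,\xi)$: run through the selections in
\ref{F2}, and keep each point that is farther than $\eta$ from those already kept.

\smallskip
\noindent\underline{Case (L).} Define $\T_1=\{(x_0,\xi_1)\}$ and
\[
\T_{t+1}=\{(y,\xi'):(x,\xi)\in\T_t,\ y\in\X_t^\eta(x,\xi),\ \xi'\in S_{t+1}\}.
\]
Use the tests $(\xi,Q_{t+1}(y,\cdot))$ with $t<T$, $(x,\xi)\in\T_t$, and
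$y\in\X_t^\eta(x,\xi)$. A test of stage $t$ is labeled by $t$ net indices and $t-1$ node
indices. For a fixed label, it is a Borel function of those $t-1<1/\tau$ nodes. There
are $\sum_{t<T}n^tN^{t-1}\le J$ labels, so by Proposition~\ref{prop:many} all tests are
passed with probability at least $1-\delta$. Work on this event, and let $E_t$ be the
supremum of $e_t(v,\xi)$ over $(x,\xi)\in\T_t$ and $v\in\X_t(x,\xi)$. For such a $v$,
with $t<T$, take $y\in\X^\eta_t(x,\xi)$ within $\eta$ of it. By \ref{A2}, (L), and
\eqref{eq:rec},
\[
e_t(v,\xi)\le e_t(y,\xi)+2L\eta\le r_t(y,\xi)+E_{t+1}+2L\eta.
\]

\noindent\underline{Case (G).} Use the tests $(\xi,Q_{t+1}(y,\cdot))$ with $t<T$,
$\xi\in S_t$, and $y$ in a fixed $\eta$-net of $\R_t$ with $n$ points. There are at most
$J$ of them, and each depends on at most one observation. Again all are passed with
probability at least $1-\delta$. Let $E_t$ be the supremum of $e_t$ on $\R_t\times S_t$.
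For $(v,\xi)$ in this set, with $t<T$, take a net point $y$ within $\eta$ of $v$. By
\eqref{eq:rec} and (G),
\[
e_t(v,\xi)\le r_t(v,\xi)+E_{t+1}\le r_t(y,\xi)+E_{t+1}+2L\eta.
\]

In both cases $E_t\le E_{t+1}+Mh+2\tau+2L\eta$. Since $E_T=0$ and
$E_1=\sup|\widehat c-c|$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:gen} with $\tau=\epsilon/(10T)$, $h=\tau/M$, and $\eta=\tau/L$.
Condition \eqref{eq:cond} becomes \eqref{eq:N}, and the conclusion becomes
$\sup|\widehat c-c|\le5T\tau=\epsilon/2$. Hence
\[
c(x_1^\star)\le c(\widehat x_1)\le\widehat c(\widehat x_1)+\epsilon/2
\le\widehat c(x_1^\star)+\epsilon/2\le c(x_1^\star)+\epsilon.
\]
Condition \eqref{eq:N} has the form $N\ge A+B\log N$. Here $A$ and $B$ do not depend on
$N$, and they are $\Ot(T^{p+3}\epsilon^{-p-2})$ under (L) and
$\Ot(T^{p+2}\epsilon^{-p-2})$ under (G). As $B\log N\le N/2+B\log(2B)$, the condition
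holds for every $N\ge2A+2B\log(2B)$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:gen} also covers the bandwidth of \cite{PH}, which is of order
$(T/N)^{1/(p+2)}$ up to logarithms. Taking $\tau$ and $\eta$ of that order gives the
suboptimality bound $\Ot(T^{\frac{p+3}{p+2}}N^{-\frac1{p+2}})$ as soon as
$\tau\le1/(T+1)$. Moreover, the proof of Proposition~\ref{prop:many} is unchanged if
$\gamma^{(a)}=\gamma^{(b)}$. Both theorems therefore hold when one trajectory is used
at every stage.
\end{remark}

\begin{remark}\label{rem:credit}
The nested nets and the stagewise accumulation of errors follow Park and
Hanasusanto~\cite{PH}, who build on \cite{S,SN}. Kernel approximation of Bellman
equations goes back at least to Ormoneit and Sen~\cite{OS}, and Domingues et
al.~\cite{DMPKV} control kernel-weighted errors by exponential supermartingales. Closest
to case (G) is the work of Zhao and Lai~\cite{ZL}, which improves on Shah and
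Xie~\cite{SX}. For nearest-neighbor $Q$-learning from one trajectory, with finitely many
actions and discount factor $\beta$, they obtain the rate
$\Ot((1-\beta)^{-p-2}\epsilon^{-p-2})$ under a volume condition like \ref{A5}.

Proposition~\ref{prop:many} is a sample compression argument in the sense of Littlestone
and Warmuth~\cite{LW}. Dagan et al.~\cite{DDDJ} give such an argument for dependent data
under Dobrushin's condition. The mixture representation is the splitting of Athreya and
Ney~\cite{AN} and Nummelin~\cite{Nu}. Recovering a state from its recent innovations is
the idea behind coupling from the past (Propp and Wilson~\cite{PW}, Murdoch and
Green~\cite{MG}). What we add is the choice of $Y_i$ in Lemma~\ref{lem:one} and the way
these tools are combined.
\end{remark}

\section{A Counterexample without \ref{A6}}\label{sec:example}
Let $T=3$, $\Xi=[0,1]$, and $f\equiv1$, and use the uniform kernel with $h\le1$. For
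$x\in(0,1/2]$, let $b(x,\xi)$ be the $\lfloor1/x\rfloor$-th binary digit of $\xi$. For
all other $x$, let $b(x,\xi)=1/2$. Take
\[
\X_1=[0,1],\quad\X_2(x_1,\xi)=\{x_1\},\quad\X_3(x_2,\xi)=\{b(x_2,\xi)\},\qquad
c_1=\frac{1-x_1}4,\quad c_2=0,\quad c_3=x_3.
\]
Then $Q_3=b$, $Q_2\equiv1/2$, and $x_1^\star=1$. Assumptions \ref{A1}--\ref{A5} hold, as
do all those listed in \cite{PH}. In particular, the Lipschitz condition on $Q_3$ holds
because the regions of stage $2$ are singletons.

With probability at least $1-(N+1)(1-h)^{N-1}$, the denominator in \eqref{eq:nw} is
positive at every node of the first two stages. In that case $\widehat c(x)\ge1/2$ for
$x>1/2$. The digits of the $N$ nodes in $S_3$ are independent fair bits, so almost surely
there is a $j\ge2$ such that the $j$-th digit of every one of them is $0$. Then
$\widehat c(1/j)<1/4$, and $\widehat c$ is minimized only at points among
$1/2,1/3,\dots,1/j$. Therefore $c(\widehat x_1)-c(x_1^\star)\ge1/8$ with probability
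tending to $1$ whenever $Nh/\log N\to\infty$. This includes the bandwidth of
Theorem~\ref{thm:main} and that of \cite{PH}.

\section{Conclusion}
The polynomial sample complexity of MRST follows from one drift estimate and a backward
induction. The lower bound on the transition density is used twice: it supplies the
drift, and it makes each observation, with high probability, a function of a few
innovations. The extra factor of $T$ in case (L) comes only from counting paths through
the nested nets. We do not know whether it is necessary there.

\begin{thebibliography}{99}
\bibitem{AN} Athreya, K.~B. and Ney, P. (1978). A new approach to the limit theory of
recurrent Markov chains. \emph{Transactions of the American Mathematical Society},
245:493--501.

\bibitem{DDDJ} Dagan, Y., Daskalakis, C., Dikkala, N., and Jayanti, S. (2019). Learning
from weakly dependent data under Dobrushin's condition. arXiv:1906.09247.

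\bibitem{DMPKV} Domingues, O.~D., M\'enard, P., Pirotta, M., Kaufmann, E., and Valko, M.
(2020). Kernel-based reinforcement learning: A finite-time analysis. arXiv:2004.05599.

\bibitem{K} Kallenberg, O. (1997). \emph{Foundations of Modern Probability}. Springer.

\bibitem{LW} Littlestone, N. and Warmuth, M.~K. (1986). Relating data compression and
learnability. Technical report, University of California, Santa Cruz.

\bibitem{MG} Murdoch, D.~J. and Green, P.~J. (1998). Exact sampling from a continuous
state space. \emph{Scandinavian Journal of Statistics}, 25(3):483--502.

\bibitem{Nu} Nummelin, E. (1978). A splitting technique for Harris recurrent Markov
chains. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete},
43:309--318.

\bibitem{OS} Ormoneit, D. and Sen, \'S. (2002). Kernel-based reinforcement learning.
\emph{Machine Learning}, 49:161--178.

\bibitem{PH} Park, H. and Hanasusanto, G.~A. (2024). Sample complexity of data-driven
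multistage stochastic programming under Markovian uncertainty. arXiv:2412.19299.

\bibitem{PW} Propp, J.~G. and Wilson, D.~B. (1996). Exact sampling with coupled Markov
chains and applications to statistical mechanics. \emph{Random Structures \& Algorithms},
9:223--252.

\bibitem{RW} Rockafellar, R.~T. and Wets, R.~J.-B. (1998). \emph{Variational Analysis}.
Springer.

\bibitem{SX} Shah, D. and Xie, Q. (2018). Q-learning with nearest neighbors.
arXiv:1802.03900.

\bibitem{S} Shapiro, A. (2006). On complexity of multistage stochastic programs.
\emph{Operations Research Letters}, 34(1):1--8.

\bibitem{SN} Shapiro, A. and Nemirovski, A. (2005). On complexity of stochastic
programming problems. In \emph{Continuous Optimization: Current Trends and Modern
Applications}, pages 111--146. Springer.

\bibitem{ZL} Zhao, P. and Lai, L. (2023). Minimax optimal $Q$ learning with nearest
neighbors. arXiv:2308.01490.
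\end{thebibliography}

\end{document}
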